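# Minibatch Model-based Algorithms can Locally Minimize Sharp Functions with Optimal Rounds and Samples

Claude

*Autonomous unpublished manuscript*

## 1 Literature Review

| Result | Convexity | Solution set | Outer iterations | Samples |
|---|---|---|---|---|
| [1] | Convex, $\tau=0$ | Any | $\ell$ stages | $\kappa^2\delta^{-2}\ell^3$ |
| [1] | Convex, $\tau=0$ | Any | $\sqrt\ell$ stages | $\kappa^2\delta^{-2}e^{O(\sqrt\ell)}$ |
| [2] | Weakly† | Any | $\ell$ stages | $\kappa^2\ell\log(\ell/\delta)$ |
| **Corollary 1** | Convex, $\tau=0$ | Single point | **1 step** | $\kappa^2(\ell+\log\frac1\delta)$ |
| **Corollary 1** | Weakly† | Isolated point | **$\log\ell$ steps** | $\kappa^2(\ell+\log\ell\cdot\log\frac1\delta)$ |
| **Theorem 3** | Weakly† | Any | **$\log\ell$ rounds**‡ | $\kappa^2(\ell+\log\frac1\delta)$ |

Table 1: Orders of the cost of reducing the distance to the solution set from $R_0$ to $\varepsilon$ with probability $1-\delta$. Here $\ell=\log(R_0/\varepsilon)$, $\kappa=L/\mu$ is the ratio of the Lipschitz and sharpness constants, and $\tau$ measures model error.

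†: local result, requiring $R_0\le c\mu/\tau$ for a numerical constant $c$. There is no restriction when $\tau=0$.

‡: a step solves one minibatch proximal subproblem. A round builds models at one base point and may solve many subproblems with them.

The note [1] restarts a minibatch model-based method (see [3]), with $K$ inner iterations and batch size $m_t$ in stage $t$. Its main result, Lemma 2, bounds the probability of missing the radius $R_0/g(T)$ by

$$\sum_{t=0}^{T-1}\left[\frac{2\tau R_0}{\mu K^2}\cdot\frac{g(t+1)}{g(t)^2}+\frac{4\sqrt6\,\kappa}{3\sqrt{m_t(K+1)}}\cdot\frac{g(t+1)}{g(t)}\right].\tag{1}$$

Under this bound, a super-linear rate costs many extra samples. The best published sample bound we know for the general problem is that of Davis, Drusvyatskiy and Charisopoulos [2, Theorem 2.2], whose rate is linear. Their result also covers one-sided models. Like [1], we need two-sided models.

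Under the assumptions of Section 2, including the restriction †, we prove the following.

- At an isolated minimizer, a single step per stage replaces the factor $\kappa/\sqrt{m_t}$ in (1) by $\exp(-m_t/(2000\kappa^2))$ (Theorem 1). This gives convergence of order $3/2$ with $O(\kappa^2\ell)$ samples at fixed confidence.
- For general solution sets, no predetermined schedule gives the plain iteration this guarantee (Theorem 2). A variant that reuses samples and models attains the last row of Table 1 (Theorem 3).
- In the worst case over all dimensions, and for $\kappa\ge3$, that variant is optimal in samples up to a constant factor and in rounds up to an additive constant (Theorems 4 and 5).

Deterministic quadratic convergence under sharpness is classical [4]. Minibatch speedups and lower bounds for interpolation problems appear in [5]; our upper bounds do not assume interpolation. Exact recovery by sample average approximation of piecewise linear problems is studied in [6]. The paper [7] shows, with problem-dependent constants, that pieces of a subdifferential survive sampling. Lemma 2 below is a dimension-free estimate in a similar spirit. Borrowed techniques are credited where they are used.

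## 2 Preliminaries

We minimize $f(x)=\mathbb E_\xi[f(x,\xi)]$ over a closed convex set $\mathcal X\subseteq\mathbb R^d$. The solution set $\mathcal X^*$ is nonempty and closed, and $f^*$ is the optimal value. The initial point $x_0$ lies in the tube

$$\mathcal T:=\{x\in\mathcal X:\operatorname{dist}(x,\mathcal X^*)\le R_0\}.$$

**Assumption 1.** Independent copies of $\xi$ can be drawn.

**Assumption 2.** The models $f_x(y,\xi)$ are jointly measurable, finite and convex in $y\in\mathbb R^d$, and integrable in $\xi$. We write $f_x(y):=\mathbb E[f_x(y,\xi)]$.

**Assumption 3.** For some $\mu>0$, we have $f(x)-f^*\ge\mu\operatorname{dist}(x,\mathcal X^*)$ on $\mathcal X$.

**Assumption 4.** There is $L\ge\mu$ such that every subgradient of $f_x(\cdot,\xi)$ at $y$ has norm at most $L$, for all $\xi$ and all $x,y\in\mathcal T$ with $\|x-y\|\le4R_0$.

**Assumption 5.** For all $x,y\in\mathcal X$, we have $|f_x(y)-f(y)|\le\frac\tau2\|y-x\|^2$.

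The standard examples are the prox-linear model and the proximal point (SPP) model $f(y,\xi)+\frac\lambda2\|y-x\|^2$ for $\lambda$-weakly convex losses. Convex SPP has $\tau=0$.

The constants $\mu,L,\tau,R_0$ are known. Throughout,

$$\kappa:=\frac L\mu,\qquad a:=\frac{200\tau}\mu,\qquad aR_0\le\frac12,\qquad0<\varepsilon\le\frac{R_0}2,\qquad0<\delta\le\frac18 .$$

For $\tau>0$ we put

$$\Lambda:=\frac{\log(1/(a\varepsilon))}{\log(1/(aR_0))},\qquad\text{so that}\qquad1<\Lambda\le1+\log_2(R_0/\varepsilon).$$

Let $f_x(\cdot,B)$ be the average of the models over a batch $B$, and define

$$P_x^\gamma(y,B):=\arg\min_{z\in\mathcal X}\Big\{f_x(z,B)+\frac1{2\gamma}\|z-y\|^2\Big\}.$$

The same map with $f_x(\cdot)$ in place of $f_x(\cdot,B)$ is denoted by $P_x^\gamma(y)$. Subproblems are solved exactly. The *plain iteration* is

$$x_{t+1}=P_{x_t}^{\gamma_t}(x_t,B_t),\qquad B_t\text{ a fresh batch of size }m_t.\tag{2}$$

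In a *round*, an algorithm chooses one base point $x$ and receives $f_x(\cdot,\xi)$ for finitely many samples, old or new. Sample complexity counts independent draws.

We use two standard facts. Proximal maps are nonexpansive. Also, if $h(\cdot,\xi)$ is finite, convex and integrable, every element of $\partial\,\mathbb E[h(\cdot,\xi)](y)$ is the mean of a measurable selection $\sigma(\xi)\in\partial h(y,\xi)$ [8].

## 3 Isolated Minimizers

### 3.1 Approximate Subgradients of a Minibatch

Let $Q\ni0$ be compact and convex. Let $h(\cdot,\xi)$ be finite, convex and integrable, with $h(0,\xi)=0$ and with subgradients of norm at most $L$ at points of $Q$. Suppose that, for some $\Delta\ge0$,

$$h(y):=\mathbb E[h(y,\xi)]\ge\mu\|y\|-\Delta\qquad\forall y\in Q.\tag{3}$$

**Lemma 1** *For each $u$ with $\|u\|\le\mu/2$ there are measurable $\zeta_u(\xi)\in\mathbb R^d$ and $c_u(\xi)\in\mathbb R$ such that*

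$$h(y,\xi)\ge\langle u+\zeta_u(\xi),y\rangle-c_u(\xi)\qquad\forall y\in Q,$$

*and*

$$\mathbb E\zeta_u=0,\quad\mathbb E\|\zeta_u\|^2\le L^2,\quad\|\zeta_u\|\le2L,\quad\mathbb Ec_u\le\Delta,\quad0\le c_u\le7\kappa\Delta.$$

**Proof** Let $y_u$ minimize $h(y)-\langle u,y\rangle$ over $Q$. Comparison with $y=0$ and (3) give $0\ge\frac\mu2\|y_u\|-\Delta$, so $\|y_u\|\le2\Delta/\mu$.

By optimality there is a selection $\sigma(\xi)\in\partial h(y_u,\xi)$ with $\langle\mathbb E\sigma-u,y-y_u\rangle\ge0$ on $Q$. Set

$$\zeta_u:=\sigma-\mathbb E\sigma,\qquad c_u:=\langle u+\zeta_u,y_u\rangle-h(y_u,\xi).$$

For $y\in Q$,

$$h(y,\xi)-h(y_u,\xi)\ge\langle\sigma,y-y_u\rangle\ge\langle u+\zeta_u,y-y_u\rangle,$$

which is the stated minorant. Taking $y=0$ gives $c_u\ge0$. The bounds on $\zeta_u$ follow from $\|\sigma\|\le L$. Finally, $\mathbb Ec_u=\langle u,y_u\rangle-h(y_u)\le\Delta$ by (3), and $c_u\le(\frac52L+L)\|y_u\|\le7\kappa\Delta$. □

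Averaging these minorants over $m$ samples leaves a slope error of order $L/\sqrt m$. We make the error exponentially small by letting each half of the batch cancel the error of the other half. Successive correction of a dual certificate is the idea of Gross's golfing scheme [9]. The $\cosh$ potential is taken from Pinelis [10].

**Lemma 2** *Fix $v$ with $\|v\|\le\mu/4$. Let $B$ consist of $m=2n$ independent samples, and suppose $s:=m/(2000\kappa^2)\ge1$. With probability at least $1-4e^{-s}$ there is a vector $w$ such that*

$$\|w-v\|\le\frac\mu8e^{-s},\qquad h(y,B)\ge\langle w,y\rangle-2\Delta\quad\forall y\in Q.$$

**Proof** The function $\Phi(z):=\cosh\|z\|$ is smooth. For $z\ne0$ its gradient is $\sinh\|z\|\cdot z/\|z\|$, and its Hessian has radial eigenvalue $\cosh\|z\|$ and tangential eigenvalues $\sinh\|z\|/\|z\|$. Hence $\nabla^2\Phi\preceq\Phi I$. For $\|q\|\le1/5$ we have $\Phi(z+q)\le e^{1/5}\Phi(z)$, and $e^{1/5}/2\le8/13$. Taylor's formula therefore gives

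$$\Phi(z+q)\le\Phi(z)+\langle\nabla\Phi(z),q\rangle+\tfrac8{13}\|q\|^2\Phi(z),\qquad\|q\|\le\tfrac15.\tag{4}$$

*Error of the first half.* Put $\eta:=\mu/(25L^2)$ and $z_n:=\eta\sum_{i=1}^n\zeta_v(\xi_i)$. Applying (4) to each mean-zero summand yields

$$\mathbb E\Phi(z_n)\le\big(1+\tfrac8{13}\eta^2L^2\big)^n\le e^{n/(1000\kappa^2)}=e^s.$$

*Correction by the second half.* Fix a Borel map $\nu$ from $\mathbb R^d$ to a finite set of unit vectors such that $\langle\nu(z),z\rangle\ge\frac45\|z\|$. Finiteness serves only to ensure measurability. For $i=n+1,\dots,2n$ define

$$\theta_i:=\tanh\|z_{i-1}\|,\qquad u_i:=v-\frac\mu4\nu(z_{i-1}),$$

$$D_i:=u_i+\zeta_{u_i}(\xi_i)-v-\zeta_v(\xi_i),\qquad z_i:=z_{i-1}+\eta\theta_iD_i.$$

Since $\|u_i\|\le\mu/2$, Lemma 1 applies. Let $\mathbb E_i$ denote expectation given $\xi_1,\dots,\xi_{i-1}$. Then

$$\mathbb E_iD_i=-\frac\mu4\nu(z_{i-1}),\qquad\mathbb E_i\|D_i\|^2\le\frac{65}{16}L^2,\qquad\eta\|D_i\|\le5\eta L\le\frac15.$$

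Writing $\varrho=\|z_{i-1}\|$, we obtain from (4)

$$\begin{aligned}\mathbb E_i\Phi(z_i)-\Phi(z_{i-1})&\le-\frac{\theta_i\sinh\varrho}{125\kappa^2}+\frac{\theta_i^2\cosh\varrho}{250\kappa^2}\\&=-\frac1{250\kappa^2}\cdot\frac{\sinh^2\varrho}{\cosh\varrho}\\&\le-\frac{\Phi(z_{i-1})-1}{250\kappa^2}.\end{aligned}$$

Since $n/(250\kappa^2)=4s$, iterating gives

$$\tfrac12\mathbb E\|z_{2n}\|^2\le\mathbb E[\Phi(z_{2n})-1]\le e^{-4s}e^s.$$

By Markov's inequality, $\|z_{2n}\|\le\sqrt2e^{-s}$ except with probability $e^{-s}$.

*The resulting minorants.* For $i>n$, mix the minorants for $v$ and $u_i$ with weights $1-\theta_i$ and $\theta_i$:

$$h(y,\xi_i)\ge\langle v+\zeta_v(\xi_i)+\theta_iD_i,y\rangle-C_i,\qquad C_i:=(1-\theta_i)c_v(\xi_i)+\theta_ic_{u_i}(\xi_i).\tag{5}$$

Here $0\le C_i\le7\kappa\Delta$ and $\mathbb E_iC_i\le\Delta$. By the Azuma–Hoeffding inequality, $\sum_{i>n}C_i\le2n\Delta$ except with probability $e^{-2n/(49\kappa^2)}\le e^{-s}$. For $\Delta=0$ this bound is trivial.

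Now repeat the construction with the two halves exchanged, keeping the same function $\zeta_v$. This gives (5) for $i\le n$ and a terminal vector $z'_{2n}$. Let $w$ be the average of all $m$ slopes in (5). Each $\zeta_v(\xi_i)$ and each correction $\theta_iD_i$ occurs exactly once in $z_{2n}+z'_{2n}$, so

$$w-v=\frac{z_{2n}+z'_{2n}}{\eta m}=\frac\mu{80s}\,(z_{2n}+z'_{2n}).$$

A union bound over the four exceptional events completes the proof. □

### 3.2 Single-step Stages with Decaying Stepsize

**Theorem 1** *Let Assumptions 1–5 hold. Suppose that $x^*\in\mathcal X^*$ satisfies $\|x_0-x^*\|\le R_0$, and that every other minimizer is at distance at least $2R_0$ from $x^*$. Let $g$ be nondecreasing, with*

$$g(0)=1,\qquad aR_0\,g(t+1)^2\le g(t)^3\quad(0\le t<T).$$

*Run (2) with even $m_t$ and $\gamma_t=4R_0/(\mu g(t))$. Then the events $E_t:=\{\|x_t-x^*\|\le R_0/g(t)\}$ satisfy*

$$\mathbb P(E_T)\ge1-4\sum_{t=0}^{T-1}\frac{g(t+1)}{g(t)}\exp\Big(-\frac{m_t}{2000\kappa^2}\Big).$$

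**Proof** Translate so that $x^*=0$. Put $r_t=R_0/g(t)$ and $s_t=m_t/(2000\kappa^2)$. We may assume that the claimed bound is positive. Then $e^{-s_t}\le r_{t+1}/(4r_t)$ for all $t$, and in particular $s_t\ge1$. The condition on $g$ reads $\sqrt{ar_t}\le r_{t+1}/r_t$.

Condition on a past in which $E_t$ holds, and set

$$Q=\{y\in\mathcal X:\|y\|\le r_t\},\qquad h(y,\xi)=f_{x_t}(y,\xi)-f_{x_t}(0,\xi),\qquad v=x_t/\gamma_t.$$

Then $\|v\|\le\mu/4$. On $Q$ we have $\operatorname{dist}(y,\mathcal X^*)=\|y\|$ and $\|y-x_t\|\le2r_t$. Assumptions 3 and 5 therefore give (3) with $\Delta=\frac52\tau r_t^2$. With probability at least $1-4e^{-s_t}$, Lemma 2 provides a vector $w$.

Let $\hat y$ solve the subproblem in (2) over $Q$ instead of $\mathcal X$. Its objective is $1/\gamma_t$-strongly convex, so comparison with $0$ gives

$$\frac{\|\hat y\|^2}{\gamma_t}\le\langle v,\hat y\rangle-h(\hat y,B_t)\le\|v-w\|\,\|\hat y\|+2\Delta.$$

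Consequently,

$$\|\hat y\|\le\gamma_t\|v-w\|+\sqrt{2\gamma_t\Delta}\le r_t\Big(\frac12e^{-s_t}+\sqrt{\frac{ar_t}{10}}\Big)<r_{t+1}\le r_t.$$

The ball constraint is thus inactive, and convexity gives $\hat y=x_{t+1}$. We conclude that $\mathbb P(E_{t+1})\ge\mathbb P(E_t)-4e^{-s_t}$. Sum over $t$ and use $g(t+1)\ge g(t)$. □

**Remark 1** For $\tau=0$, every nondecreasing $g$ with $g(0)=1$ is allowed. The choice $g(t)=2^{t^2}$, for which [1] takes $m_t=16^t$ and an inner loop, now needs one step per stage with $m_t=O(\kappa^2(t+\log(1/\delta)))$.

**Choice of the Growth Function**

**Corollary 1** *Under the assumptions of Theorem 1 on the problem, (2) can be tuned to reach $\|x_T-x^*\|\le\varepsilon$ with probability at least $1-\delta$, where $T=1$ if $\tau=0$ and $T=\lceil\log_{3/2}\Lambda\rceil$ if $\tau>0$. It uses*

$$O\Big(\kappa^2\Big[\log\frac{R_0}\varepsilon+T\log\frac1\delta\Big]\Big)\quad\text{samples.}$$

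**Proof** For $\tau=0$ take $g(1)=R_0/\varepsilon$. For $\tau>0$ take

$$g(t)=\min\big\{R_0/\varepsilon,\ (aR_0)^{1-(3/2)^t}\big\}.$$

The second expression satisfies the growth condition with equality, and it first reaches $R_0/\varepsilon$ at $t=T$. In both cases choose

$$m_t=2\left\lceil1000\kappa^2\log\frac{4T\,g(t+1)}{\delta\,g(t)}\right\rceil.$$

Theorem 1 bounds the failure probability by $\delta$. The logarithms telescope:

$$\sum_{t<T}m_t\le2000\kappa^2\Big(\log\frac{R_0}\varepsilon+T\log\frac{4T}\delta\Big)+2T.$$

Finally, $\Lambda\le1+\log_2(R_0/\varepsilon)$ implies $T\log(4T)=O(\log(R_0/\varepsilon))$. □

## 4 General Solution Sets

### 4.1 A Barrier for the Plain Iteration

The isolation hypothesis cannot be removed from Theorem 1. The example below adapts the construction used by Feldman [11] to make empirical risk minimization overfit.

**Theorem 2** *Fix deterministic stepsizes $\gamma_t>0$ and batch sizes $m_t$ for $0\le t<T$. Suppose that (2) gives $\operatorname{dist}(x_T,\mathcal X^*)\le\varepsilon$ with probability at least $1/2$ on every convex SPP instance, in every dimension, with $\mu=1/2$, $L=2$ and $\operatorname{dist}(x_0,\mathcal X^*)\le R_0$. Then*

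$$\frac{R_0}\varepsilon\le\prod_{t=0}^{T-1}257\,m_t^{5/2}.$$

**Proof** Put $G_t:=\varepsilon+2\sum_{j=t}^{T-1}\gamma_j$. On 2-Lipschitz losses, step $j$ moves the iterate by at most $2\gamma_j$. The instance $f(x,\xi)=|x|$ with $x_0=R_0$ thus forces $G_0\ge R_0$. Since $G_T=\varepsilon$, it suffices to show $G_t\le257m_t^{5/2}G_{t+1}$.

Fix $t$, and write

$$m=m_t,\qquad d=2m^2,\qquad\theta=\frac1{4m},\qquad D=\frac{\gamma_t\theta}{4\sqrt m}.$$

Let $\mathcal X$ be the ball of radius $D$ about $x_0=0$ in $\mathbb R^d$, and let $\xi$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. For each set $S$ of $m$ such vectors with distinct coordinates, define

$$w_S=\frac1{\sqrt m}\sum_{\xi\in S}\xi,\qquad\varphi_S(x)=\big(\langle w_S,x\rangle-(1-\theta)D\big)_+.$$

Take the convex, 2-Lipschitz losses

$$f(x,\xi)=-\langle\xi,x\rangle+\max_{S\not\ni\xi}\varphi_S(x).$$

For $S\ne S'$ we have $\|w_S+w_{S'}\|^2\le4-2/m<4(1-\theta)^2$. Hence the closed caps $\{x\in\mathcal X:\langle w_S,x\rangle\ge(1-\theta)D\}$ are pairwise disjoint, and $f=(1-\frac m{2d})\max_S\varphi_S$ on $\mathcal X$. If $\varphi_S(x)>0$, the point $x-\varphi_S(x)w_S$ lies on the base of the same cap, so it is optimal. Thus $\operatorname{dist}(x,\mathcal X^*)=\max_S\varphi_S(x)$, and Assumption 3 holds with $\mu=1/2$.

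With probability at least $1-m^2/(2d)=3/4$, the batch $B_t$ has distinct coordinates and forms a set $S$. Its average loss is then at least $-\langle w_S,x\rangle/\sqrt m$, with equality at $x=Dw_S$. Comparing $x_{t+1}$ with $Dw_S$ in the subproblem gives

$$\langle w_S,x_{t+1}\rangle\ge D-\frac{2\sqrt mD^2}{\gamma_t}=\Big(1-\frac\theta2\Big)D.$$

So $\operatorname{dist}(x_{t+1},\mathcal X^*)\ge\theta D/2=\gamma_t/(128m^{5/2})$. This event meets the success event, on which $\operatorname{dist}(x_{t+1},\mathcal X^*)\le G_{t+1}$. Therefore $G_t=G_{t+1}+2\gamma_t\le257m^{5/2}G_{t+1}$. □

**Remark 2** With $N$ samples in total, the AM–GM inequality gives $\ell\le T\log(257(N/T)^{5/2})$. Hence $N=O(\ell)$ forces $T=\Omega(\ell)$ for these schedules.

### 4.2 Restarting with Reused Samples and Models

To pass this barrier, we keep the base point fixed for as long as its models are accurate enough, and we check each step by a majority vote. The vote goes back to Nemirovski and Yudin [12] and is applied to proximal subproblems in [2]. Here the same voting samples serve for the whole run. The analysis takes a union bound over decision histories, a device from adaptive data analysis [13].

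**Algorithm 1.** Set

$$J=\lceil\log_2(R_0/\varepsilon)\rceil,\qquad n=2J+\lceil\log_2(1/\delta)\rceil,\qquad b=\lceil(384\kappa)^2\rceil.$$

Draw independent batches $B_1,\dots,B_n,V_1,\dots,V_n$ of size $b$. Initialize $(x,\rho,y,r)=(x_0,R_0,x_0,R_0)$ and query the models of all samples at $x$. For $k=1,\dots,n$:

1. If $r<a\rho^2$, set $(x,\rho)\leftarrow(y,r)$ and query the models of all samples at the new $x$.
2. With $\gamma=4r/\mu$, compute $z=P_x^\gamma(y,B_k)$ and $z_j=P_x^\gamma(y,V_j)$ for $j=1,\dots,n$.
3. If $\|z-z_j\|\le r/6$ for more than $n/2$ indices $j$, accept and set $(y,r)\leftarrow(z,r/2)$. Stop if $r\le\varepsilon$.

Return $y$.

Call a state *regular* if $x\in\mathcal T$, $y\in\mathcal X$, and

$$\operatorname{dist}(y,\mathcal X^*)\le r\le\rho\le R_0,\qquad\|y-x\|\le4(\rho-r).$$

The initial state is regular. Step 1 preserves regularity, and it ensures $a\rho^2\le r$ because $ar\le1/2$.

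**Lemma 3** *Fix a regular state with $a\rho^2\le r$. Let $\gamma=4r/\mu$ and $\bar z=P_x^\gamma(y)$. For a fresh batch $B$ of size $b$,*

$$\operatorname{dist}(\bar z,\mathcal X^*)\le\frac r4,\qquad\|\bar z-y\|\le\sqrt2\,r,\qquad\mathbb P\Big(\|P_x^\gamma(y,B)-\bar z\|>\frac r{12}\Big)\le\frac1{64}.$$

**Proof** Let $p$ be a minimizer nearest to $y$, so that $\|p-x\|\le4\rho$. Strong convexity of the subproblem and Assumptions 3 and 5 give

$$\begin{aligned}\mu\operatorname{dist}(\bar z,\mathcal X^*)+\frac{\|\bar z-y\|^2+\|\bar z-p\|^2}{2\gamma}&\le\frac{r^2}{2\gamma}+\frac\tau2\big(\|\bar z-x\|^2+\|p-x\|^2\big)\\&\le\frac{\mu r}8+\tau\|\bar z-p\|^2+24\tau\rho^2.\end{aligned}$$

From $ar\le1/2$ we get $\tau\le1/(2\gamma)$, and from $a\rho^2\le r$ we get $24\tau\rho^2\le\mu r/8$. Therefore

$$\mu\operatorname{dist}(\bar z,\mathcal X^*)+\frac\mu{8r}\|\bar z-y\|^2\le\frac{\mu r}4,$$

which proves the first two claims. In particular $\bar z\in\mathcal T$ and $\|\bar z-x\|\le4R_0$, so Assumption 4 applies at $\bar z$.

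Choose a selection $\sigma(\xi)\in\partial f_x(\bar z,\xi)$ such that $(y-\bar z)/\gamma-\mathbb E\sigma$ is normal to $\mathcal X$ at $\bar z$. Let $\sigma_B$ be its batch average. The optimality condition for the batch problem shows that

$$\bar z=P_x^\gamma\big(y+\gamma(\sigma_B-\mathbb E\sigma),B\big).$$

Nonexpansiveness gives $\mathbb E\|P_x^\gamma(y,B)-\bar z\|^2\le\gamma^2L^2/b$. By Markov's inequality, the probability in the lemma is at most $2304\kappa^2/b\le1/64$. □

**Theorem 3** *Let Assumptions 1–5 hold with $aR_0\le1/2$, and let $\mathcal X^*$ be arbitrary. With probability at least $1-\delta$, Algorithm 1 returns $y$ with $\operatorname{dist}(y,\mathcal X^*)\le\varepsilon$. It draws*

$$2nb=O\Big(\kappa^2\Big[\log\frac{R_0}\varepsilon+\log\frac1\delta\Big]\Big)$$

*samples. It uses at most $\lceil\log_2\Lambda\rceil$ rounds if $\tau>0$, and one round if $\tau=0$.*

**Proof** Call a batch *bad* for a state if its output in step 2 is farther than $r/12$ from the corresponding $\bar z$.

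*Voting batches.* Condition on $B_1,\dots,B_n$. Each string of $k-1$ prescribed accept/reject decisions determines a state at step 2 of iteration $k$, independently of the $V_j$. There are fewer than $2^n$ strings in total. For each string whose state is regular, Lemma 3 shows that at least half of the $V_j$ are bad with probability at most $2^n64^{-n/2}=4^{-n}$. So, except with probability $2^{-n}$, a strict majority is good at every regular state visited.

*Proposal batches.* Let $I_k$ indicate that iteration $k$ is executed, its state is regular, and $B_k$ is bad for that state. Given all $V_j$ and $B_1,\dots,B_{k-1}$, the event $I_k=1$ has probability at most $1/64$. A union bound over subsets of iterations gives $\mathbb P(\sum_kI_k\ge n/2)\le4^{-n}$.

*Progress.* Exclude both exceptional events, whose total probability is at most $\delta$. At a regular state, the proposal from a good $B_k$ is accepted. Conversely, any accepted $z$ is within $r/6$ of the output of some good $V_j$, so $\|z-\bar z\|\le r/4$. Lemma 3 then gives

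$$\operatorname{dist}(z,\mathcal X^*)\le\frac r2,\qquad\|z-x\|\le4(\rho-r)+2r=4\Big(\rho-\frac r2\Big).$$

By induction, all states are regular. Fewer than $n/2$ proposals are rejected and $n\ge2J$, so the algorithm reaches $J$ acceptances. It then stops with $\operatorname{dist}(y,\mathcal X^*)\le r\le\varepsilon$.

*Rounds.* If $\tau=0$, the base point never changes. Otherwise, the successive values of $\rho$ satisfy $\rho_0=R_0$ and $\varepsilon<\rho_{i+1}<a\rho_i^2$. Thus $a\varepsilon<a\rho_i\le(aR_0)^{2^i}$, which forces $i<\log_2\Lambda$. □

**Remark 3** The proof uses Assumption 4 only through $\mathbb E\|\sigma\|^2\le L^2$ for subgradient selections. Theorem 3 therefore also holds under this second-moment bound. The algorithm solves at most $n(n+1)$ subproblems of batch size $b$, in $n$ parallel groups. Its doubly logarithmic bound counts base points, not subproblems.

## 5 Lower Bounds

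In this section $\kappa\ge3$. An algorithm, possibly randomized, is *successful* if it returns a point within $\varepsilon$ of $\mathcal X^*$ with probability at least $1-\delta$ on every instance with the given $\mu,L,\tau,R_0$, in every dimension.

### 5.1 Number of Samples

**Theorem 4** *A successful algorithm that draws at most $N$ samples must have*

$$N\ge\max\Big\{\frac{\kappa^2}4\log\frac{R_0}\varepsilon,\ \frac{\kappa^2}2\log\frac1{4\delta}\Big\}.$$

*This holds even if the losses are convex, the minimizer is unique, and each sampled loss is revealed in full.*

**Proof** *Confidence.* We use the standard two-point argument. Take $x_0=0$ and $f(x,\xi)=L|x-\xi|$ on $\mathbb R$, with $\xi\in\{\pm R_0\}$. One of the two values has probability $(1+1/\kappa)/2$, and $f$ is $\mu$-sharp at that value. A successful algorithm distinguishes the two possible laws $\pi_+,\pi_-$ of $N$ samples. By Cauchy–Schwarz,

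$$2\delta\ge\sum\min(\pi_+,\pi_-)\ge\frac12\Big(\sum\sqrt{\pi_+\pi_-}\Big)^2=\frac12(1-\kappa^{-2})^N\ge\frac12e^{-2N/\kappa^2}.$$

This is the second bound. In particular $N\ge1$.

*Accuracy.* Put $p=4/\kappa^2<1/2$ and $M=\lceil4N\kappa^2\rceil$. Let $Z_1,\dots,Z_M$ be independent Bernoulli$(p)$ variables on an auxiliary space. Let $W$ be the Euclidean space of multilinear polynomials of degree at most $N$ in these variables, with the $L^2$ norm.

For $w\in W$, let $A_jw$ be the result of averaging out $Z_j$. Since $A_jw$ is independent of $Z_j$,

$$\|Z_jw\|\ge\sqrt p\,\|A_jw\|-\|w-A_jw\|\ge\sqrt p\,\|w\|-2\|w-A_jw\|.$$

Expansion in the orthogonal basis $\prod_{j\in I}(Z_j-p)$, $|I|\le N$, gives $\sum_j\|w-A_jw\|^2\le N\|w\|^2$. Hence

$$\frac1M\sum_{j=1}^M\|Z_jw\|\ge\big(\sqrt p-2\sqrt{N/M}\big)\|w\|\ge\frac{\|w\|}\kappa.\tag{6}$$

Let $\mathbf 1\in W$ be the constant polynomial, and let $U$ be a Haar-random orthogonal map of $W$, unknown to the algorithm. Take $\mathcal X=W$, $x_0=0$, and

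$$f_U(x,j)=L\,\big\|Z_j\cdot(U^\top x-R_0\mathbf 1)\big\|_{L^2},\qquad j\text{ uniform on }\{1,\dots,M\}.$$

These losses are convex and $L$-Lipschitz. By (6), their mean is $\mu$-sharp at its unique minimizer $R_0U\mathbf 1$, which has norm $R_0$.

Condition on the algorithm's random seed and on the $N$ sampled indices, which form a set $S$. Let $\psi=\prod_{j\in S}(1-Z_j)\in W$, and let $H$ be the reflection of $W$ in $\psi^\perp$. For $j\in S$ we have $Z_j\psi=0$, so $f_{UH}(\cdot,j)=f_U(\cdot,j)$. The algorithm thus returns the same point for $U$ and for $UH$.

Since $\langle\mathbf 1,\psi\rangle=\|\psi\|^2=(1-p)^{|S|}$, we have $H\mathbf 1=\mathbf 1-2\psi$. The two minimizers are therefore at distance

$$2R_0(1-p)^{|S|/2}\ge2R_0e^{-4N/\kappa^2}.$$

If $\varepsilon<R_0e^{-4N/\kappa^2}$, the output fails for at least one of them. As $U$ and $UH$ have the same law, the average success probability is then at most $1/2$, a contradiction. □

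**Remark 4** No algorithm using $m$ samples can thus guarantee a dimension-free contraction factor below $e^{-4m/\kappa^2}$. The exponent in Theorem 1 has the optimal order.

### 5.2 Number of Rounds

The last result uses nested perturbations, a standard technique in information-based complexity.

**Theorem 5** *Let $\tau>0$. A successful algorithm that accesses the problem only through at most $T$ rounds must have $T\ge\log_2\Lambda-6$. This holds even for noiseless prox-linear models in one dimension.*

**Proof** Fix a piecewise quadratic $C^1$ function $\phi$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$, with $|\phi'|\le4$ and $|\phi''|\le16$ almost everywhere. Define

$$\alpha=\frac\tau{32\mu}=\frac a{6400},\qquad h_0=R_0,\qquad h_{k+1}=2^{-k-3}\alpha h_k^2.$$

Let $s_0,\dots,s_T$ be independent, with $s_k$ uniform on $[-\alpha h_k^2,\alpha h_k^2]$. Put $p_k=\sum_{j<k}s_j$ and $I_k=[p_k-h_k,p_k+h_k]$, and set

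$$c_k(y)=2\mu\Big(y-\sum_{j=0}^ks_j\,\phi\Big(\frac{y-p_j}{h_j}\Big)\Big),\qquad c=c_T.$$

Since $\alpha h_k\le1/8$, we have $|s_k|+h_{k+1}\le h_k/4$. So $I_{k+1}$ lies where the $k$-th bump is constant, and at most one bump has nonzero derivative at any point. It follows that $\mu\le c'\le3\mu$, that $|c''|\le\tau$ almost everywhere, and that $c(p_{T+1})=0$. The instance

$$\mathcal X=\mathbb R,\qquad x_0=0,\qquad f=|c|,\qquad f_x(y)=|c(x)+c'(x)(y-x)|$$

satisfies Assumptions 1–5 and has minimizer $p_{T+1}\in I_0$.

Fix the algorithm's seed. Let $q_0,\dots,q_{T-1}$ be its base points and $q_T$ its output. Let $\tilde q_k$ be the point it would choose if each round $j<k$ were answered using $c_j$, extending the algorithm arbitrarily to inconsistent answers. Then $\tilde q_k$ depends only on $s_0,\dots,s_{k-1}$, so

$$\mathbb P(\tilde q_k\in I_{k+1})\le\frac{h_{k+1}}{\alpha h_k^2}=2^{-k-3}.$$

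With probability at least $3/4$, none of these events occurs. Because $c=c_k$ outside $I_{k+1}$, induction then gives $q_k=\tilde q_k$ for all $k$, and so $|q_T-p_{T+1}|>h_{T+1}$. Success therefore requires $\varepsilon\ge h_{T+1}$.

The numbers $2^{-k-4}\alpha h_k$ are squared at each step, and $\alpha R_0/16\ge(aR_0)^{18}$ because $aR_0\le1/2$. Hence

$$a\varepsilon\ge\alpha h_{T+1}\ge(\alpha R_0/16)^{2^{T+1}}\ge(aR_0)^{36\cdot2^T}.$$

This says $\Lambda\le36\cdot2^T$, which proves the claim. □
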